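\documentclass[12pt, a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\noindent {\bf Exact regularizations of any smoothness for nondifferentiable convex programming, and the price of removing semismoothness}\\
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract} The Moreau--Yosida regularization keeps the minimizers and the minimum value of a convex function and preserves order, but its gradient is only Lipschitz. We ask how smooth a regularization with these properties can be. We construct one that turns every closed proper convex function on $\R^n$ into a $C^\infty$ convex function, and for each integer $p\ge2$ one whose $(p-1)$th derivative is globally Lipschitz. For $p\ge3$, a Newton method on the latter has Q-order $p-1$ under quadratic growth at a unique minimizer. We then prove that smoothness forces degeneracy. No exact regularization that is Lipschitz in the uniform norm gives every strongly convex function both growth of order $p$ and class $C^{2p-2}$. Ours attains growth of order $p$ and class $C^{2p-3,1}$ for every even $p$. Nor can any such regularization make the gradient always BD-regular and semismooth.

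\section{Introduction}
A standard way to minimize a nondifferentiable convex function is to pass to its Moreau--Yosida regularization \cite{Mo}, which has the same minimizers and a Lipschitz gradient. Fukushima and Qi \cite{FQ} applied a Newton method to it and proved superlinear convergence when this gradient is BD-regular and semismooth at the solution. Zhang \cite{Z} replaced the quadratic kernel by a general $\phi$-regular function and proposed to drop semismoothness. This suggests a question about the regularization itself. \emph{Is there any regularization that keeps the minimizers and the order, as the $\phi$-regularization does, and for which semismoothness or higher smoothness is automatic?}

The procedures that we know give either exactness or smoothness. Second derivatives of the Moreau--Yosida regularization require second-order properties of the objective \cite{LS}. The high-order Moreau envelopes, studied in \cite{KA}, fail to be $C^2$ already for the absolute value. Mollification gives $C^\infty$ functions but moves the minimizers. Accordingly, the order-preserving approximations of Azagra \cite{A} are either $C^\infty$, or $C^1$ with the minimizers preserved. Azagra and Ferrera \cite{AF} showed that every closed convex set is the set of minimizers of a $C^\infty$ convex function, but that function is built from the set and does not approximate a given objective. On the negative side, Kummer \cite{Ku} showed that Newton's method can fail for a Lipschitz equation. His example leaves open whether a better regularization would avoid the difficulty.

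In this paper we answer the question in both directions. An exact, order-preserving regularization can be $C^\infty$ for every convex function. However, for a generic strongly convex function, $m$ derivatives at the minimizer are possible only if all those of order at most $m/2+1$ vanish. Our construction shows that this is sharp. Thus $C^{1,1}$ is the best smoothness compatible with quadratic growth, $C^{5,1}$ is the best compatible with quartic growth, and so on, and real analyticity is impossible.

The construction mollifies a high-order envelope inside a second infimal convolution, with a radius that depends on the displacement being minimized over. Mollifying with a variable radius is a classical idea, used for example for regularized distances \cite{Li}. Placing it inside the minimization is what preserves convexity and order. Our results concern regularity, and we claim no saving in computation. The new function is harder to evaluate than a high-order proximal step, and such steps already converge superlinearly under a growth condition \cite{KB}.

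The paper is organized as follows. In Section 2 we define the regularization and prove its smoothness. In Section 3 we give an algorithm and prove its global convergence. In Section 4 we obtain the additional smoothness at the minimizer and the superlinear rate. In Section 5 we prove that these results cannot be improved.

\section{An exact regularization and its smoothness}
We consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}f(x),
\end{equation}
where $f:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex. Its solution set $X$ may be empty. We write $(f\,\Box\,h)(x)=\inf_v\{f(x-v)+h(v)\}$. The class $C^{k,1}$ consists of the $C^k$ functions with locally Lipschitz $k$th derivative. A function $F$ has \emph{growth of order $q$} at $\bar x$ if $F(x)\ge F(\bar x)+b\|x-\bar x\|^q$ near $\bar x$ for some $b>0$.

\begin{definition}
A {\rm regularization} is a map $T$ from a class of closed proper convex functions to finite convex functions on $\R^n$. It is {\rm exact} if $Tf$ and $f$ always have the same infimum and the same minimizers. It is {\rm stable} if there is a constant $\Lambda$ such that $\sup|Tf-T\tilde f|\le\Lambda\sup|f-\tilde f|$ for all finite $f,\tilde f$ in the class.
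\end{definition}

A regularization that is defined for all finite convex functions, preserves order and commutes with adding constants is stable with $\Lambda=1$. In particular, every $\phi$-regularization of \cite{Z} is exact and stable.

Fix $\lambda>0$ and $p\in[2,\infty]$. For $r>0$ put
\begin{align*}
\theta(r)&=\frac{r^p}{p\lambda},&\tau(r)&=r&&\text{if }p<\infty,\\
\theta(r)&=\frac{r^2e^{-1/r}}{\lambda},&\tau(r)&=\frac{r^2}{1+r}&&\text{if }p=\infty.
\end{align*}
Let $\theta(0)=\tau(0)=0$ and $h(w)=\theta(\|w\|)$. The function $\tau$ is convex, increasing and $1$-Lipschitz. In this section the constants $K,C_k,N_k$ depend only on $n,p,k$, and $C_k$ may change from line to line.

\begin{lemma}\label{kernel}
The function $\theta''$ is positive and nondecreasing on $(0,\infty)$, and $\theta'(0)=0$. There are constants $K\ge1$ and $C_k$ such that, for $r=\|w\|>0$ and $k\ge1$,
\begin{gather}
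\tau(r)\,\theta''(r+\tau(r))\le K\theta'(r),\label{k1}\\
\|D^kh(w)\|\le C_k\theta'(r)\tau(r)^{1-k},\qquad
\|D^k[\tau(\|w\|)]\|\le C_k\tau(r)^{1-k},\label{k2}\\
\frac{\theta'(r)}{r}I\preceq\nabla^2h(w)\preceq\theta''(r)I.\label{k3}
\end{gather}
\end{lemma}
\noindent {\bf Proof.} The eigenvalues of $\nabla^2h(w)$ are among $\theta'(r)/r$ and $\theta''(r)$, so \eqref{k3} follows from the first assertion. For $p<\infty$ the rest follows from homogeneity, with $K=(p-1)2^{p-2}$.

Let $p=\infty$. We may take $\lambda=1$. Then
\[
\theta'=(2r+1)e^{-1/r},\quad \theta''=(2+2r^{-1}+r^{-2})e^{-1/r},\quad \theta'''=r^{-4}e^{-1/r}.
\]
Since $1/r-1/(r+\tau)\le\tau/r^2\le1$, we have $\theta''(r+\tau)\le2e(1+1/r)^2e^{-1/r}$. This gives \eqref{k1} with $K=2e$. By induction, $\theta^{(j)}$ is $r^{2-j}e^{-1/r}$ times a polynomial of degree at most $j$ in $1/r$. Hence $|\theta^{(j)}|\le C_jr^2\tau^{-j}e^{-1/r}\le C_j\theta'\tau^{1-j}$. From $\tau=r-1+(1+r)^{-1}$ we get $|\tau^{(j)}|\le C_jr^{1-j}$. Now \eqref{k2} follows from $\tau\le r$ and the bound $\|D^k[\psi(\|w\|)]\|\le C_k\sum_{j=1}^k|\psi^{(j)}(r)|r^{j-k}$ for radial functions. $\hfill\Box$

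\begin{definition}
Let $\omega$ be a radial $C^\infty$ probability density supported in the unit ball, and let $\sigma(w)=\tau(\|w\|)/(4K)$. Put
\begin{gather*}
G=f\,\Box\,h,\qquad A(z,s)=\int G(z+su)\,\omega(u)\,du,\\
\Psi(x,w)=A(x-w,\sigma(w))+h(w).
\end{gather*}
The {\rm regularization of order $p$} of $f$ is
\[
R_pf(x)=\min_{w\in\R^n}\Psi(x,w).
\]
\end{definition}

Until the end of Section 4 we write $F=R_pf$. The next lemma explains why we mollify $G$ and not $f$: the curvature of $G$ in every direction is controlled by its slope.

\begin{lemma}\label{env}
The function $G$ is finite, convex and $C^1$. Define $r(x)\ge0$ by $\theta'(r(x))=\|\nabla G(x)\|$. Then $r$ is $1$-Lipschitz, and
\begin{equation}\label{lipG}
\|\nabla G(x)-\nabla G(y)\|\le\theta''\big(\max\{r(x),r(y)\}\big)\|x-y\|.
\end{equation}
\end{lemma}
\noindent {\bf Proof.} The function $f$ has an affine minorant, and $h$ is strictly convex and grows superlinearly. So $G$ is finite and convex, and the infimum defining $G(x)$ is attained at a unique point $v(x)$, with $\nabla h(v(x))\in\partial f(x-v(x))$. We have $G(x+d)\le f(x-v(x))+h(v(x)+d)$, with equality at $d=0$. Hence the convex function $G$ is differentiable, and so $C^1$, with $\nabla G(x)=\nabla h(v(x))$. In particular $r(x)=\|v(x)\|$, and $r$ is continuous.

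Let $a=\nabla G(x)-\nabla G(y)$ and $L=\theta''(\max\{r(x),r(y)\})$. By \eqref{k3}, $a=H(v(x)-v(y))$ for a symmetric matrix $H$ with $0\preceq H\preceq LI$. Together with the monotonicity of $\partial f$, this gives
\[
\|a\|^2\le L\langle a,v(x)-v(y)\rangle\le L\langle a,x-y\rangle,
\]
which proves \eqref{lipG}. Also $\|a\|\ge\theta''(\min\{r(x),r(y)\})|r(x)-r(y)|$. Thus
\[
\limsup_{y\to x}\frac{|r(y)-r(x)|}{\|y-x\|}\le1\qquad\text{whenever }r(x)>0.
\]
A continuous nonnegative function with this property is $1$-Lipschitz. $\hfill\Box$

\begin{proposition}\label{basic}
(i) The function $F$ is finite and convex, and
\begin{equation}\label{sand}
f\,\Box\,h\,\Box\,h\le F\le f\,\Box\,h\le f.
\end{equation}
(ii) $R_p$ is exact, preserves order, and commutes with adding constants and with isometries of $\R^n$. In particular it is stable. As $\lambda\downarrow0$, $R_pf\to f$ pointwise.\\
(iii) $\Psi(x,\cdot)$ has a unique minimizer $w(x)$. It satisfies $\|w(x)\|\le\dist(x,X)$, and $w(x)\ne0$ for $x\notin X$.
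\end{proposition}
\noindent {\bf Proof.} The function $A$ is jointly convex and even in $s$, hence nondecreasing in $s\ge0$. Since $\sigma$ is convex and nonnegative, $\Psi$ is jointly convex. Jensen's inequality gives $A(z,s)\ge G(z)$, and $\Psi(x,0)=G(x)$. This proves (i). It also shows that $\Psi(x,\cdot)$ is coercive and strictly convex, so $w(x)$ exists and is unique.

By \eqref{sand}, $\inf F=\inf f$ and every point of $X$ minimizes $F$. Conversely, suppose that $F(x)=\inf f$. The infima in $f\,\Box\,h\,\Box\,h$ are attained, so $f(x-v-w)+h(v)+h(w)\le\inf f$ for some $v,w$. Hence $v=w=0$ and $x\in X$. The order and commutation properties are immediate from the definition. Pointwise convergence follows from \eqref{sand}, because $f$ is lower semicontinuous with an affine minorant and $h\,\Box\,h=2h(\cdot/2)$ is a superlinear penalty proportional to $1/\lambda$.

If $X\neq\emptyset$, then
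\begin{equation}\label{dist}
\min f+h(w(x))\le F(x)\le G(x)\le\min f+\theta(\dist(x,X)),
\end{equation}
so $\|w(x)\|\le\dist(x,X)$. Finally, $\sigma(w)\le\|w\|$ and $\int u\,\omega(u)\,du=0$, so
\[
\Psi(x,w)=G(x)-\langle\nabla G(x),w\rangle+o(\|w\|).
\]
If $w(x)=0$, it follows that $\nabla G(x)=0$. Then $F(x)=G(x)=\inf f$, and $x\in X$. $\hfill\Box$\\

We shall use the following consequence of the implicit function theorem twice.

\medskip
\noindent (IF) {\it Let $\Phi(x,w)$ be strictly convex in $w$ and $C^\infty$ near $(x_0,w_0)$. Suppose that $\nabla_w\Phi=0$ and $\nabla^2_{ww}\Phi\succ0$ at that point. Then $\min_w\Phi(x,w)$ and its minimizer are $C^\infty$ near $x_0$. Each partial derivative of order $k\ge1$ of the minimum at $x_0$ is a universal polynomial in the entries of $(\nabla^2_{ww}\Phi)^{-1}$ and the derivatives of $\Phi$ of orders $1,\dots,k$, all taken at $(x_0,w_0)$.}

\medskip
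\noindent Indeed, the gradient of the minimum is $\nabla_x\Phi(x,w(x))$, and we may differentiate it repeatedly using $Dw=-(\nabla^2_{ww}\Phi)^{-1}\nabla^2_{wx}\Phi$.

\begin{lemma}\label{deriv}
Let $x\notin X$, $t=\|w(x)\|$ and $s=\sigma(w(x))$. Then $F$ and $w(\cdot)$ are $C^\infty$ near $x$, and
\begin{equation}\label{Dk}
\|D^kF(x)\|\le C_k\,\theta'(t)\,s^{1-k}(t/s)^{N_k}\qquad(k\ge1).
\end{equation}
\end{lemma}
\noindent {\bf Proof.} Write $w=w(x)$ and $z=x-w$, and note that $0<s\le t$. We first show that
\begin{equation}\label{slope}
\|\nabla G(y)\|\le3\theta'(t)\qquad\text{for }\|y-z\|\le s.
\end{equation}
Let $\bar r=\max\{t,r(z)\}$. For such $y$, Lemma \ref{env} gives $r(y)\le\bar r+\tau(\bar r)$. By \eqref{lipG} and \eqref{k1},
\begin{equation}\label{osc}
\|\nabla G(y)-\nabla G(z)\|\le\frac{\tau(\bar r)}{4K}\,\theta''(\bar r+\tau(\bar r))\le\frac14\theta'(\bar r).
\end{equation}
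Since $\omega$ has mean zero, the condition $\nabla_w\Psi(x,w)=0$ reads
\[
\nabla h(w)=\int\nabla G(z+su)\,\omega\,du-\Big(\int\langle\nabla G(z+su)-\nabla G(z),u\rangle\,\omega\,du\Big)\nabla\sigma(w).
\]
As $\|\nabla\sigma\|\le1$, we get $\|\nabla h(w)-\nabla G(z)\|\le\frac12\theta'(\bar r)$. If $\bar r=r(z)$, then $\|\nabla G(z)\|=\theta'(\bar r)$, and so $\theta'(\bar r)\le2\theta'(t)$. The last inequality also holds if $\bar r=t$. Now \eqref{osc} gives \eqref{slope}.

For $s'>0$ we have
\[
A(z',s')=G(z)+\int\big(G(y)-G(z)\big)\,(s')^{-n}\,\omega\Big(\frac{y-z'}{s'}\Big)\,dy.
\]
At $(z',s')=(z,s)$, the $k$th derivatives of the kernel are bounded by $C_ks^{-n-k}$ and vanish for $\|y-z\|>s$. So $A$ is $C^\infty$ near $(z,s)$, and \eqref{slope} gives
\begin{equation}\label{DA}
\|D^kA(z,s)\|\le C_k\theta'(t)s^{1-k}\qquad(k\ge1).
\end{equation}
Consider the rescaled function
\[
\Phi(\xi,\zeta)=\frac{\Psi(x+s\xi,w+s\zeta)}{s\,\theta'(t)}.
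\]
By \eqref{k2}, \eqref{DA} and the chain rule, $\|D^k\Phi(0,0)\|\le C_k$ for all $k\ge1$. The first term of $\Psi$ is convex, so \eqref{k3} gives $\nabla^2_{\zeta\zeta}\Phi(0,0)\succeq(s/t)I$. Since $\min_\zeta\Phi(\xi,\zeta)=F(x+s\xi)/(s\theta'(t))$, the lemma follows from (IF). $\hfill\Box$

\begin{theorem}\label{smooth}
For every closed proper convex function $f$ on $\R^n$, the function $R_pf$ is $C^\infty$ outside $X$. Moreover:\\
(a) If $p<\infty$, then $R_pf\in C^k(\R^n)$ for every integer $k<p$. If $p$ is an integer, then $D^{p-1}R_pf$ is Lipschitz on $\R^n$ with constant $C/\lambda$, where $C$ depends only on $n$ and $p$.\\
(b) $R_\infty f\in C^\infty(\R^n)$.
\end{theorem}
\noindent {\bf Proof.} Smoothness outside $X$ is part of Lemma \ref{deriv}. If $p<\infty$, then $t/s=4K$, and \eqref{Dk} becomes
\begin{equation}\label{Dkp}
\|D^kF(x)\|\le C_k\lambda^{-1}t^{p-k}\qquad(x\notin X).
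\end{equation}
For $1\le k<p$, let $H_k$ equal $D^kF$ outside $X$ and $0$ on $X$. Since $t\le\dist(x,X)$, $H_k$ is continuous. By \eqref{dist}, $F$ has derivative zero at the points of $X$, so $DF=H_1$. If $k+1<p$, then $H_k(x)=o(\dist(x,X))$ near $X$, so $DH_k=H_{k+1}$ everywhere. This proves the first claim of (a).

If $p$ is an integer, $H_{p-1}$ is continuous and vanishes on the closed convex set $X$. By \eqref{Dkp}, its derivative is bounded by $C_p/\lambda$ outside $X$. Integration along segments gives the Lipschitz bound.

If $p=\infty$ and $t\le1$, then $s\ge t^2/(8K)$ and $\theta'(t)\le3e^{-1/t}/\lambda$. So \eqref{Dk} gives $\|D^kF(x)\|=O(\dist(x,X)^2)$ near $X$ for every $k\ge1$. The induction above now continues for all $k$, which proves (b). $\hfill\Box$\\

For general $f$, part (a) is the best that \eqref{sand} allows. If $f(x)=\max\{x_1,0\}$, any function satisfying \eqref{sand} vanishes for $x_1\le0$ and is at least a positive multiple of $x_1^p$ for small $x_1>0$. It is therefore not $C^p$.

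\section{An algorithm and its convergence}
In this section and the next, $2<p<\infty$, so $F$ is $C^2$. We use the nonmonotone Armijo rule of \cite{GLL}. The first trial step is $p-1$, which is Schr\"oder's correction of Newton's method for a root of that multiplicity \cite{Sc}.\\

\noindent {\bf \underline{The algorithm:}}\\

\noindent {\it {\small
{\bf Step 0} Choose $x^0\in\R^n$, $\beta\in(0,1)$, $\gamma\in(0,1/p)$ and an integer $M\ge0$. Set $k:=0$.\\
{\bf Step 1} Let $g_k=\nabla F(x^k)$. If $g_k=0$, stop. Otherwise put
\[
\hat d^k=-\big(\nabla^2F(x^k)+\|g_k\|^2I\big)^{-1}g_k,\qquad
d^k=\min\big\{1,\ \|g_k\|^{1/p}/\|\hat d^k\|\big\}\,\hat d^k.
\]
{\bf Step 2} Let $W_k=\max_{0\le j\le\min\{k,M\}}F(x^{k-j})$. Let $t_k$ be the largest of the numbers $t=(p-1)\beta^i$, $i=0,1,\dots$, such that
\[
F(x^k+td^k)\le W_k+\gamma t\langle g_k,d^k\rangle.
\]
Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and go to Step 1.
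}}\\

The line search ends because $d^k$ is a descent direction. If the algorithm stops, then $x^k\in X$ by exactness. We assume below that it does not stop.

\begin{theorem}\label{global}
If $X$ is nonempty and bounded, then $\{x^k\}$ is bounded, $F(x^k)\to\min f$, and all accumulation points of $\{x^k\}$ solve \eqref{prob}.
\end{theorem}
\noindent {\bf Proof.} The sequence $W_k$ is nonincreasing, and its limit is $W=\limsup F(x^k)$. The iterates lie in the compact set $\{F\le F(x^0)\}$. Since $\|d^k\|\le\|g_k\|^{1/p}$, all trial points lie in a fixed ball, on which $\nabla F$ and $\nabla^2F$ are bounded.

Fix $\varepsilon\in(0,1)$. If $\|g_k\|\ge\varepsilon$, the eigenvalues of the matrix in Step 1 lie between $\varepsilon^2$ and a constant. Hence $-\langle g_k,d^k\rangle$ is bounded away from zero, and by Taylor's formula so is $t_k$. Thus $F(x^{k+1})\le W_k-c_\varepsilon$ for some $c_\varepsilon>0$.

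If $\|g_k\|<\varepsilon$, convexity gives $F(x^k)\le\min f+\varepsilon\dist(x^k,X)$, and the step has length at most $(p-1)\varepsilon^{1/p}$. So $F(x^{k+1})\le\min f+C\varepsilon^{1/p}$, with $C$ independent of $k$ and $\varepsilon$.

It follows that $W\le\max\{W-c_\varepsilon,\ \min f+C\varepsilon^{1/p}\}$ for every $\varepsilon$. Hence $W=\min f$, and exactness completes the proof. $\hfill\Box$

\section{Smoothness at the minimizer and superlinear convergence}
Under a growth condition, $F$ is close to a fixed radial function together with all its derivatives. Constants in this section may depend on $f$ and $\lambda$.

\begin{theorem}\label{expansion}
Suppose that $f$ has growth of order $q$ at a minimizer $\bar x$, where $2\le q<p$. Put $\nu=(p-1)/(q-1)>1$. There is a constant $c>0$, independent of $f$, such that
\[
F(x)=f(\bar x)+c\|x-\bar x\|^p+E(x),
\]
where, for every $k\ge0$,
\begin{equation}\label{rem}
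\|D^kE(x)\|=O\big(\|x-\bar x\|^{p-1+\nu-k}\big)\qquad(x\to\bar x,\ x\ne\bar x).
\end{equation}
\end{theorem}
\noindent {\bf Proof.} We may assume that $\bar x=0$ and $f(0)=0$. Then $X=\{0\}$. Write $G(x)=f(z)+h(x-z)$. Since $G\le h$ and $f\ge0$, we have $\|z\|\le2\|x\|$. So for small $x$,
\[
b\|z\|^q\le f(z)\le h(x)-h(x-z)\le\lambda^{-1}\|x\|^{p-1}\|z\|.
\]
Hence $\|z\|=O(\|x\|^\nu)$ and
\begin{equation}\label{Gh}
0\le h(x)-G(x)\le h(x)-h(x-z)=O(\|x\|^{p-1+\nu}).
\end{equation}

For $\delta>0$, let $\Psi_\delta(x,w)=\delta^{-p}\Psi(\delta x,\delta w)$. Its minimum over $w$ is $F_\delta(x)=\delta^{-p}F(\delta x)$. By the homogeneity of $h$ and $\sigma$, $\Psi_\delta$ is obtained from the formula for $\Psi$ by replacing $G$ with $G_\delta=\delta^{-p}G(\delta\,\cdot)$. By \eqref{Gh}, $G_\delta-h=O(\delta^{\nu-1})$ uniformly on bounded sets.

Let $\Psi_0$, $F_0$, $w_0$ be the objects associated with the indicator function of $\{0\}$, for which $G=h$. The function $F_0$ is radial, $p$-homogeneous and at least $h\,\Box\,h$. So $F_0(x)=c\|x\|^p$ with $c>0$. By Proposition \ref{basic} and Lemma \ref{deriv}, $w_0$ is continuous on the unit sphere, and $\|w_0\|\ge2a$ there for some $a>0$.

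On the compact set $\{(x,w):\|x\|=1,\ \|w-w_0(x)\|\le a\}$, the radius $\sigma(w)$ is bounded away from zero. Letting all derivatives fall on the mollifier, we see that $\Psi_\delta-\Psi_0$ and each of its derivatives are $O(\delta^{\nu-1})$ on this set. By \eqref{k3}, $\Psi_\delta(x,\cdot)$ is strongly convex on the ball $\|w-w_0(x)\|\le a$, uniformly in $x$ and $\delta$. Its gradient at the centre is $O(\delta^{\nu-1})$. For small $\delta$, its minimizer is therefore $w_0(x)+O(\delta^{\nu-1})$.

It follows that each argument of the polynomials in (IF) changes by $O(\delta^{\nu-1})$ when we pass from $\Psi_0$ to $\Psi_\delta$, and so does the minimum value. Hence $D^k(F_\delta-F_0)=O(\delta^{\nu-1})$ uniformly on the unit sphere, for every $k\ge0$. Undoing the scaling gives \eqref{rem}. $\hfill\Box$

\begin{corollary}\label{double}
Let $p\ge4$ be even, and let $f$ have quadratic growth at a minimizer $\bar x$. Then $R_pf$ is of class $C^{2p-3,1}$ on $\R^n$ and has growth of order $p$ at $\bar x$.
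\end{corollary}
\noindent {\bf Proof.} Here $c\|x-\bar x\|^p$ is a polynomial, and $\|D^kE(x)\|=O(\|x-\bar x\|^{2p-2-k})$. As in the proof of Theorem \ref{smooth}(a), $E$ is $C^{2p-3,1}$ near $\bar x$. Elsewhere $F$ is $C^\infty$. The growth follows from $2p-2>p$. $\hfill\Box$\\

The same statement holds for $R_2$, by Theorem \ref{smooth}(a) and \eqref{sand}.

\begin{theorem}\label{rate}
Under the assumptions of Theorem \ref{expansion}, the algorithm converges to $\bar x$ from every starting point, $t_k=p-1$ for all large $k$, and
\[
\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^\nu).
\]
In particular, under quadratic growth the Q-order is at least $p-1$.
\end{theorem}
\noindent {\bf Proof.} By Theorem \ref{global}, $y=x^k-\bar x$ tends to zero. Let $B_k=\nabla^2F(x^k)+\|g_k\|^2I$. By \eqref{rem} and $\nu\le p-1$,
\begin{align*}
g_k&=pc\|y\|^{p-2}y+O(\|y\|^{p-2+\nu}),\\
B_k&=pc\|y\|^{p-2}\Big(I+(p-2)\frac{yy^T}{\|y\|^2}\Big)+O(\|y\|^{p-3+\nu}).
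\end{align*}
Thus $\|B_k^{-1}\|=O(\|y\|^{2-p})$, and
\[
y+(p-1)\hat d^k=B_k^{-1}\big(B_ky-(p-1)g_k\big)=O(\|y\|^\nu).
\]
In particular $\|\hat d^k\|=O(\|y\|)=o(\|g_k\|^{1/p})$, so $d^k=\hat d^k$ for large $k$. Moreover $F(x^k+(p-1)d^k)-f(\bar x)=o(\|y\|^p)$, whereas
\[
W_k-f(\bar x)+\gamma(p-1)\langle g_k,d^k\rangle\ge\big(c(1-\gamma p)+o(1)\big)\|y\|^p.
\]
Since $\gamma p<1$, the first trial step is eventually accepted. $\hfill\Box$

\section{The limit of smoothness for exact regularizations}
We now consider all stable exact regularizations. The obstruction already appears on a class of well-conditioned functions. Let $\mathcal K$ consist of the functions
\[
f(x)=\tfrac12\|x\|^2+\psi(x),
\]
where $\psi\in C^1(\R^n)$ vanishes for $\|x\|\ge1$ and $\nabla\psi$ is $\frac12$-Lipschitz. With the distance $\sup|f-\tilde f|$, $\mathcal K$ is a compact metric space by the Arzel\`a--Ascoli theorem. A property holds for \emph{generic} $f\in\mathcal K$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set.

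Each $f\in\mathcal K$ is $\frac12$-strongly convex. Hence its minimizer $\bar x(f)$ is unique and depends continuously on $f$. Also $\|\bar x(f)\|\le\sup\|\nabla\psi\|\le\frac12$.

The idea is that the minimizer can be moved by $\delta$ at the cost of changing $f$ by $O(\delta^2)$. Translating a profile of order $p$ by $\delta$ changes it by about $\delta t^{p-1}$ at distance $t$. This exceeds $\delta^2$ once $t^{p-1}$ is a large multiple of $\delta$. So the profile must be distorted at that distance, by about $t^{2p-2}$.

\begin{lemma}\label{shift}
There is a constant $C_0=C_0(n)$ with the following property. Every nonempty open set $U\subset\mathcal K$ contains a function $f$ such that, for each unit vector $v$ and all small $\delta>0$, some $f_\delta\in U$ satisfies
\[
\bar x(f_\delta)=\bar x(f)+\delta v,\qquad\sup|f_\delta-f|\le C_0\delta^2.
\]
\end{lemma}
\noindent {\bf Proof.} Take $f_1=\frac12\|\cdot\|^2+\psi_1\in U$. After multiplying $\psi_1$ by a number slightly less than $1$, we may assume that the Lipschitz constant of $\nabla\psi_1$ is less than $\frac12$. Let $a=\bar x(f_1)$, and let $\ell$ be the affine function tangent to $\psi_1$ at $a$.

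Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
\chi_N(x)=\chi(-N^{-1}\ln\|x-a\|),\qquad \psi=\psi_1-\chi_N(\psi_1-\ell),
\]
with $\chi_N(a)=1$. The function $\chi_N$ is supported in $\|x-a\|\le e^{-N}$, and $\|D^j\chi_N(x)\|\le CN^{-1}\|x-a\|^{-j}$ for $j=1,2$. Also $|\psi_1-\ell|\le\frac14\|x-a\|^2$ and $\|\nabla\psi_1-\nabla\ell\|\le\frac12\|x-a\|$. Hence
\[
\nabla^2\psi=(1-\chi_N)\nabla^2\psi_1+O(1/N)
\]
uniformly almost everywhere, and $\psi\to\psi_1$ uniformly. So $f=\frac12\|\cdot\|^2+\psi$ lies in $U$ for large $N$. Near $a$ we have $\psi=\ell$, and thus $f(x)=f(a)+\frac12\|x-a\|^2$.

Next fix a smooth $\zeta:\R^n\to[0,1]$ that is supported in the unit ball and equals $1$ for $\|y\|\le\frac34$. Choose $B\ge1$ that bounds the Hessian of $\langle v,y\rangle\zeta(y)$ for all unit vectors $v$. Put
\[
f_\delta(x)=f(x)-\delta\langle v,x-a\rangle\,\zeta\Big(\frac{x-a}{2B\delta}\Big).
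\]
The added term is bounded by $2B\delta^2$, and its Hessian has norm at most $\frac12$. For small $\delta$ it is supported where $\psi$ is affine, so $f_\delta\in U$. Finally, $\nabla f_\delta(a+\delta v)=0$. $\hfill\Box$

\begin{theorem}\label{nogo}
Let $T$ be a stable exact regularization defined on $\mathcal K$, and let $2\le p<\infty$. Put $\Delta_f(y)=Tf(\bar x(f)+y)-Tf(\bar x(f))$. The following hold for generic $f\in\mathcal K$.\\
(a) If $Tf$ has growth of order $p$ at $\bar x(f)$, then
\[
\limsup_{y\to0}\frac{|\Delta_f(2y)-2^p\Delta_f(y)|}{\|y\|^{2p-2}}>0.
\]
(b) If $m\ge2$ and $\Delta_f(y)=P(y)+o(\|y\|^m)$ for a polynomial $P$ of degree at most $m$, then $P$ has no terms of degree at most $m/2+1$.
\end{theorem}
\noindent {\bf Proof.} By stability and the continuity of $\bar x(\cdot)$, the map $f\mapsto\Delta_f(y)$ is continuous for each $y$. For a pair $f,f_\delta$ as in Lemma \ref{shift}, the functions $Tf$ and $Tf_\delta$ differ by at most $\Lambda C_0\delta^2$, and so do their minimum values. Therefore
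\begin{equation}\label{compare}
|\Delta_f(y)-\Delta_{f_\delta}(y-\delta v)|\le2\Lambda C_0\delta^2\qquad(y\in\R^n).
\end{equation}
In each part we cover the exceptional functions by countably many closed sets and show that these have empty interior. Below, $b$ and $\rho$ range over $\{1,\frac12,\frac13,\dots\}$. The number $\varepsilon>0$ will be chosen independently of $\rho$.

(a) Fix a unit vector $v$, and put $u_f(t)=\Delta_f(tv)$. Let $S$ be the closed set of those $f$ for which
\[
u_f(t)\ge bt^p,\qquad|u_f(2t)-2^pu_f(t)|\le\varepsilon t^{2p-2}\qquad(0\le t\le\rho).
\]
Every $f$ that violates (a) belongs to one of these sets. Suppose that $S$ contains a nonempty open set. Take $f,f_\delta\in S$ from Lemma \ref{shift}, and write $u=u_f$ and $\tilde u=u_{f_\delta}$. For $\delta\le t\le\rho/2$, \eqref{compare} gives
\begin{align*}
u(2t+2\delta)-u(2t+\delta)
&=\big[u(2t+2\delta)-2^pu(t+\delta)\big]+2^p\big[u(t+\delta)-\tilde u(t)\big]\\
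&\quad+\big[2^p\tilde u(t)-\tilde u(2t)\big]+\big[\tilde u(2t)-u(2t+\delta)\big]\\
&\le C_1(\varepsilon t^{2p-2}+\delta^2),
\end{align*}
where $C_1\ge1$ depends only on $n,p,\Lambda$. Since $u$ is convex and $u(0)=0$, the left side is at least $\delta u(t)/t\ge b\delta t^{p-1}$.

Choose $\kappa=b/(4C_1)$ and $\varepsilon=\kappa^2$, and take $\delta=\kappa t^{p-1}$ with $t$ small. We obtain $b\kappa\le2C_1\kappa^2=b\kappa/2$, a contradiction.

(b) Let $\|P\|$ denote the largest absolute value of a coefficient of $P$, and let $P_i$ be its homogeneous part of degree $i$. Fix an integer $j\ge2$ and a coordinate vector $v$. Let $S$ be the set of those $f$ for which some polynomial $P=P_j+\dots+P_{2j-2}$ satisfies
\[
\|P\|\le1/b,\qquad\|\partial_vP_j\|\ge b,\qquad|\Delta_f(y)-P(y)|\le\varepsilon\|y\|^{2j-2}\quad(\|y\|\le\rho).
\]
The first two conditions define a compact set of polynomials, so $S$ is closed.

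Suppose that $f$ violates (b), and let $j$ be the lowest degree in its expansion. Then $j\ge2$, because $\Delta_f$ has minimum $0$ at the origin, and $2j-2\le m$. Truncating the expansion at degree $2j-2$ shows that $f$ belongs to one of the sets $S$.

Suppose that $S$ contains a nonempty open set. Take $f,f_\delta\in S$ from Lemma \ref{shift}, with polynomials $P$ and $\tilde P$, and put $Q(y)=P(y)-\tilde P(y-\delta v)$. For $\delta\le t\le\rho/2$, \eqref{compare} gives
\[
\max_{\|y\|\le t}|Q(y)|\le2\Lambda C_0\delta^2+2\varepsilon(2t)^{2j-2}.
\]
All norms on the polynomials of degree at most $2j-2$ are equivalent. Applying this to $Q(t\,\cdot)$, we get
\[
t^{j-1}\|Q_{j-1}\|\le C_1(\varepsilon t^{2j-2}+\delta^2),
\]
where $C_1\ge1$ depends only on $n,j,\Lambda$. On the other hand, $Q_{j-1}=\delta\,\partial_v\tilde P_j+O(\delta^2/b)$, so $\|Q_{j-1}\|\ge\frac34b\delta$ for small $\delta$. With $\kappa=b/(4C_1)$, $\varepsilon=\kappa^2$, $\delta=\kappa t^{j-1}$ and $t$ small, we obtain $\frac34b\kappa\le\frac12b\kappa$, a contradiction. $\hfill\Box$\\

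For a locally Lipschitz map $g$, let $\partial_Bg(x)$ be the set of limits of Jacobians of $g$ at points tending to $x$. The map is \emph{BD-regular} at $\bar x$ if every matrix in $\partial_Bg(\bar x)$ is nonsingular. If $g$ is semismooth at $\bar x$, then by \cite{QS}
\begin{equation}\label{ss}
\sup_{V\in\partial_Bg(x)}\|g(x)-g(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|).
\end{equation}

\begin{corollary}\label{limits}
Let $T$ be a stable exact regularization defined on $\mathcal K$. For generic $f\in\mathcal K$, the function $F=Tf$ and the point $\bar x=\bar x(f)$ have the following properties, for every integer $p\ge2$.\\
(i) If $F$ has growth of order $p$ at $\bar x$, it is not $C^{2p-2}$ near $\bar x$.\\
(ii) If $F$ is $C^\infty$ near $\bar x$, all its derivatives vanish at $\bar x$. It is never real analytic near $\bar x$.\\
(iii) Suppose that $F$ has growth of order $p$ at $\bar x$ and that $g=\nabla F$ is Lipschitz near $\bar x$. Then the estimate
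\begin{equation}\label{newton}
\sup_{V\in\partial_Bg(x)}\|V(x-\bar x)-(p-1)g(x)\|=o(\|x-\bar x\|^{2p-3})
\end{equation}
fails.\\
(iv) If $g=\nabla F$ is Lipschitz near $\bar x$ and BD-regular at $\bar x$, then \eqref{ss} fails. In particular, $g$ is not semismooth at $\bar x$.
\end{corollary}
\noindent {\bf Proof.} Take $f$ for which Theorem \ref{nogo} holds for all integers $p\ge2$. Part (b) with $m=2p-2$ gives (i). Letting $m\to\infty$ gives the first claim of (ii). An analytic $F$ would then be constant near $\bar x$, contrary to exactness.

For (iii), put $H(y)=\langle g(\bar x+y),y\rangle-p\Delta_f(y)$. This function is Lipschitz near $0$, and $H(0)=0$. Almost everywhere,
\[
\nabla H(y)=\nabla^2F(\bar x+y)y-(p-1)g(\bar x+y).
\]
So \eqref{newton} would give $H(y)=o(\|y\|^{2p-2})$, and hence
\[
2^{-p}\Delta_f(2y)-\Delta_f(y)=\int_1^2s^{-p-1}H(sy)\,ds=o(\|y\|^{2p-2}).
\]
This contradicts Theorem \ref{nogo}(a).

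For (iv), the matrices in $\partial_Bg(\bar x)$ are positive semidefinite and nonsingular. By compactness, $\nabla^2F$ is uniformly positive definite wherever it exists near $\bar x$. So $F$ has quadratic growth, and (iii) applies with $p=2$. $\hfill\Box$\\

Part (i) shows that Corollary \ref{double} is optimal among all stable exact regularizations. Part (ii) shows that $C^\infty$ cannot be replaced by real analytic in Theorem \ref{smooth}(b). Part (iii) shows that the error $O(\|x-\bar x\|^{p-1})$ of the Newton step with length $p-1$ cannot be improved to $o(\|x-\bar x\|^{p-1})$ for all $f\in\mathcal K$, by any such regularization with growth of order $p$ and Hessians of size $O(\|x-\bar x\|^{p-2})$. Stability cannot be omitted, as the example $Tf=\min f+\|\cdot-\bar x(f)\|^2$ shows.

Finally we return to the $\phi$-regularization. A $\phi$-regular function in the sense of \cite{Z} is a strongly convex function of $x-z$ with Lipschitz gradient. For $f\in\mathcal K$, the function $f_\phi$ is therefore an infimal convolution of two strongly convex functions. It is strongly convex, and its Lipschitz gradient is BD-regular. By part (iv), for every choice of $\phi$ and $\lambda$, estimate \eqref{ss} fails for generic $f\in\mathcal K$. This is estimate (20) of \cite{Z}, which is derived there for a sequence $x^k\to\bar x$ without semismoothness, so that derivation needs an additional hypothesis. Changing the regularization can remove the semismoothness assumption, as Theorems \ref{smooth} and \ref{rate} show, but a stable exact regularization can do so only by giving up BD-regularity.

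\end{document}
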